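\documentclass[twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof of the generalized Boppana inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boppana's inequality for the binary entropy $h$ underlies several bounds for the
union-closed sets conjecture. Settling a conjecture of Yuster, Ho extended it to
$\alpha_kh(x^k)\ge x^{k-1}h(x)$ for real $k>1$ and $0\le x\le1$, where
$\alpha_k>0$ satisfies $\alpha_k(1+\alpha_k)^{k-1}=1$.
We give a short proof of Ho's theorem, including its equality cases, by writing
the difference of the two sides as a double integral. The sign of the integrand
follows from the convexity of $u\mapsto u^{1-k}$.
\end{abstract}

\maketitle

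\section{Introduction}
Frankl's \emph{union-closed sets conjecture} predicts that if a finite family of
sets is closed under unions and has a nonempty member, then some element lies in
at least half of its members. Gilmer \cite{gil} used entropy to prove this with
$0.01$ in place of one half, and the constant was soon raised to $(3-\sqrt5)/2$
\cite{ahs,cl,peb,saw}. That improvement rests on an inequality of Boppana
\cite{bop} for the binary entropy
\[
h(x)\coloneqq-x\log x-(1-x)\log(1-x),
\]
where logarithms are natural and $0\log0=0$.

\begin{proposition}[Boppana]
With $\phi=(1+\sqrt5)/2$, every $x\in[0,1]$ satisfies $h(x^2)\ge\phi xh(x)$.
\end{proposition}

\noindent For real $k>1$, the function $t(1+t)^{k-1}$ is strictly increasing on
$[0,\infty)$, vanishes at $0$, and exceeds $1$ at $1$. It therefore takes the
value $1$ at a single positive number $\alpha_k$, and $\alpha_k<1$.
This note gives a new proof of the following theorem of Ho \cite{ho}.

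\begin{theorem}[Ho]\label{thm:main}
For every real $k>1$ and every $x\in[0,1]$,
\begin{equation}\label{eq:main}
\alpha_kh(x^k)\ge x^{k-1}h(x).
\end{equation}
The two sides are equal exactly when $x\in\{0,\,1/(1+\alpha_k),\,1\}$.
\end{theorem}

\noindent Since $\alpha_2=1/\phi$, this contains Boppana's inequality.
Yuster \cite{yus} proposed \eqref{eq:main} for integers $k\ge2$, proved it for
$k=3,4$, and showed that it implies his conjecture on approximate $k$-union
closed set systems \cite[Conjecture~1.5]{yus}. As reported in \cite{ho}, Yuster
and Yashfe went on to treat the integers $5\le k\le20$. Wakhare \cite{wak}
handled some fractional exponents, such as $k=3/2$.

The arguments in \cite{bop,yus,wak} differentiate repeatedly and count the roots
of a polynomial. Ho's proof, the only earlier one we know that covers all $k>1$,
maximizes the quotient $x^{k-1}h(x)/h(x^k)$. It computes the two endpoint limits,
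compares them with $\alpha_k$, and locates the critical point by showing that
$\log(x)\log(1-x)/h(x)$ is monotone on $(0,1/2]$, which in turn uses the
concavity of the logarithmic mean. The proof below needs none of these steps.
One identity removes all the logarithms, and what remains is the convexity of a
power function.

\section{The proof}
Put $a\coloneqq1/(1+\alpha_k)$. The equation defining $\alpha_k$ says that
$a^{k-1}=\alpha_k$, and hence
\[
a+a^k=1.
\]
Both sides of \eqref{eq:main} vanish at $x=0$ and $x=1$, so let $0<x<1$ and put
$c\coloneqq a/x>a$. Multiplied by $a/x^k$, the left side of \eqref{eq:main} minus
the right side is $D(c)$, where
\[
D(u)\coloneqq u^kh(a^k/u^k)-uh(a/u)\qquad(u>a).
\]
We have $D(1)=h(1-a)-h(a)=0$, which is equality at $x=a$. It remains to show that
$D(c)>0$ when $c\ne1$.

For $u>a$ and $v\ge a$, define
\[
K(u,v)\coloneqq\frac{ku^{k-1}}{u^k+v-1}-\frac{kv^{k-1}}{v^k+u-1}.
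\]
Both denominators exceed $a^k+a-1=0$, so $K$ is continuous. A direct computation
gives $D'(u)=\int_a^1K(u,v)\,dv$ (Lemma~\ref{lem:identity}), and therefore
\begin{equation}\label{eq:integral}
D(c)=\int_1^c\!\int_a^1K(u,v)\,dv\,du.
\end{equation}
Moreover, for $a\le v<1$ and $u>v$, the value $K(u,v)$ has the sign of $u-1$
(Lemma~\ref{lem:sign}).

If $c>1$, the integrand in \eqref{eq:integral} is thus positive in the interior
of the rectangle of integration, so $D(c)>0$. If $a<c<1$, the square $[c,1]^2$
contributes nothing to \eqref{eq:integral}, because $K(u,v)=-K(v,u)$ there.
This leaves
\[
D(c)=-\int_c^1\!\int_a^cK(u,v)\,dv\,du.
\]
In the interior of this rectangle $v<u<1$, so $K(u,v)<0$, and again $D(c)>0$.
Theorem~\ref{thm:main} follows. \qed

\section{Lemmas}
\begin{lemma}\label{lem:identity}
For $u>a$, we have $D'(u)=\int_a^1K(u,v)\,dv$.
\end{lemma}

\begin{proof}
For $s>p>0$, the function $sh(p/s)=s\log s-p\log p-(s-p)\log(s-p)$ has derivative
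$\log\bigl(s/(s-p)\bigr)$ with respect to $s$. Using this and then $a+a^k=1$,
we get
\begin{align*}
D'(u)&=ku^{k-1}\log\frac{u^k}{u^k-a^k}-\log\frac{u}{u-a}\\
&=\Bigl[ku^{k-1}\log(u^k+v-1)-\log(v^k+u-1)\Bigr]_{v=a}^{v=1}.
\end{align*}
The derivative of the bracketed expression with respect to $v$ is $K(u,v)$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $a\le v<1$ and $u>v$. Then $K(u,v)$ has the sign of $u-1$.
\end{lemma}

\begin{proof}
The two fractions defining $K$ are positive. Comparing their reciprocals, we see
that $K(u,v)$ has the sign of
\[
\frac{v^k+u-1}{v^{k-1}}-\frac{u^k+v-1}{u^{k-1}}
=(1-v)u^{1-k}+(u-1)v^{1-k}+v-u.
\]
As a function of $u>0$, this is a positive multiple of $u^{1-k}$ plus an affine
function, so it is strictly convex. It vanishes at $u=v$ and at $u=1$. Hence it
is negative for $v<u<1$ and positive for $u>1$.
\end{proof}

\section{Remarks}
In Boppana's case $k=2$, Lemma~\ref{lem:sign} can be read off from the
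factorization
\[
K(u,v)=\frac{2(u-v)(u-1)(1-v)}{(u^2+v-1)(v^2+u-1)}.
\]

Two ingredients of the proof come from earlier work. The use of $a+a^k=1$ and
the symmetry of $h$ to obtain equality at $x=a$ appears in \cite[Lemma~3.2]{yus}
and in \cite{ho}. The homogeneous form $sh(p/s)$ of the entropy is standard, and
the formula for its derivative is equivalent to $xh'(x)-h(x)=\log(1-x)$, which is
used in \cite{ho} and, through the function $h(x)/x$, in \cite{cl,yus}.
We have not seen the representation \eqref{eq:integral}, or the cancellation over
the square $[c,1]^2$, elsewhere.

\begin{thebibliography}{9}

\bibitem{ahs}
Ryan Alweiss, Brice Huang, and Mark Sellke,
``Improved lower bound for Frankl's union-closed sets conjecture,''
\emph{Electronic Journal of Combinatorics} \textbf{31}(3) (2024), P3.35.

\bibitem{bop}
Ravi B. Boppana,
``A useful inequality for the binary entropy function,''
arXiv:2301.09664 (2023).

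\bibitem{cl}
Zachary Chase and Shachar Lovett,
``Approximate union closed conjecture,''
arXiv:2211.11689 (2022).

\bibitem{gil}
Justin Gilmer,
``A constant lower bound for the union-closed sets conjecture,''
arXiv:2211.09055 (2022).

\bibitem{ho}
Boon Suan Ho,
``A generalization of Boppana's entropy inequality,''
arXiv:2601.19327 (2026).

\bibitem{peb}
Luke Pebody,
``Extension of a method of Gilmer,''
arXiv:2211.13139 (2022).

\bibitem{saw}
Will Sawin,
``An improved lower bound for the union-closed set conjecture,''
arXiv:2211.11504 (2022).

\bibitem{wak}
Tanay Wakhare,
``Iterated entropy derivatives and binary entropy inequalities,''
\emph{Journal of Approximation Theory} \textbf{307} (2025), 106143.

\bibitem{yus}
Raphael Yuster,
``Almost $k$-union closed set systems,''
arXiv:2302.12276 (2023).

\end{thebibliography}

\end{document}
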